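# How Faithful Can a Causal Model Be? The Largest Attainable Margin in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional guarantees for causal discovery commonly assume that every partial correlation not forced to vanish by the causal graph exceeds a margin $\lambda$. The parameters that satisfy this assumption are known to have small volume [Uhler et al. 2013]. It has not been known how small $\lambda$ must be for such parameters to exist at all. In this paper we show that the largest margin attainable on every directed acyclic graph with $p$ vertices is $2^{-\Theta(p)}$. The worst case is also typical. On a random graph with any constant expected degree above 1, every Gaussian model has an exponentially small margin, whereas below 1 an inverse polynomial margin is attainable. Above this threshold, the usual margin assumption can therefore hold only if the number of variables is logarithmic in the sample size. We also give a graph with hidden confounders on which, for every well-conditioned choice of parameters, some identifiable orientation takes exponentially many samples to learn by any method.

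## 1 INTRODUCTION

### 1.1 CAUSAL DISCOVERY WITH A MARGIN

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $p$ vertices. A **Gaussian model** on $G$ is a distribution generated by equations

$$X_v=\sum_{u\to v} b_{vu}X_u+\epsilon_v ,$$

where the errors $\epsilon_v\sim N(0,\omega_v)$ are independent and $\omega_v>0$. A *collider* on a path is an interior vertex into which both adjoining edges point. Two vertices $i,j$ are *d-connected* given $S\subseteq V\setminus\{i,j\}$ if some path between them has all its non-colliders outside $S$, and each of its colliders is in $S$ or has a descendant there. When they are not d-connected, the partial correlation $\rho_{ij\cdot S}$ vanishes. The model is **faithful** if no other partial correlation vanishes. Every DAG has a faithful Gaussian model [Spirtes et al. 1993, Meek 1995].

Constraint-based algorithms learn the graph by testing which partial correlations are zero. Their finite-sample guarantees depend on the size of the others.

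**Definition 1 (margin)** *The margin of a Gaussian model on $G$ is the minimum of $|\rho_{ij\cdot S}|$ over all $(i,j,S)$ such that $i$ and $j$ are d-connected given $S$. It is 1 if there is no such triple.*

Zhang and Spirtes [2003] called a model $\lambda$-strong-faithful if its margin exceeds $\lambda$, and proved uniform consistency under that assumption. Kalisch and Bühlmann [2007] proved that the PC algorithm is consistent on sparse graphs when $p$ is any polynomial in the sample size $n$. They assume a margin of order at least $n^{-d}$, with $d<1/2$.

### 1.2 ATTAINABILITY

A guarantee of this kind says something about a graph only if some model on the graph has the required margin.

**Definition 2 (attainable margin)** *$\lambda(G)$ is the supremum of the margins of all Gaussian models on $G$, and $\lambda_p$ is the minimum of $\lambda(G)$ over all DAGs with $p$ vertices.*

Zhang and Spirtes [2003] noted, without a rate, that $\lambda_p>0$. They also noted that a variable cannot be highly correlated with each of several independent parents, an argument that gives $\lambda_p\le (p-1)^{-1/2}$.

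Later work measured the *volume* of the parameters with a small margin. Uhler et al. [2013] took unit error variances and coefficients in $[-1,1]$, and showed that this volume is large for trees, cycles and certain bipartite graphs. Their upper bound for general graphs involves constants from the Łojasiewicz inequality that are not explicit. Lin et al. [2014] studied the limit $\lambda\to0$ for a fixed graph. These results leave room for well-chosen parameters with a large margin, and they give no rate in $p$ at which a margin is always available. To our knowledge the order of $\lambda_p$ has remained undetermined, even as between polynomial and exponential.

## 2 THE LARGEST ATTAINABLE MARGIN

All variables are observed in this section. Proofs are in the appendix.

### 2.1 A CHAIN OF DIAMONDS

Let $D_k$ have vertices $X_0,\dots,X_k$, $A=\{A_1,\dots,A_k\}$ and $B=\{B_1,\dots,B_k\}$, with edges

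$$X_{t-1}\to A_t\to X_t,\qquad X_{t-1}\to B_t\to X_t\qquad(t=1,\dots,k).$$

The two ends are d-connected given $A$, and also given $B$.

Length alone does not force their dependence to be weak, since a long chain with little noise transmits almost perfectly. The difficulty is that the two routes compete. Conditioning on $B_t$ reveals information about $X_{t-1}$. What is left passes well through $A_t$ only if $A_t$ measures $X_{t-1}$ much more precisely than $B_t$ does. Conditioning on $A_t$ imposes the opposite requirement.

**Theorem 1** *Every Gaussian model on $D_k$ satisfies*

$$|\rho_{X_0X_k\cdot A}\;\rho_{X_0X_k\cdot B}|\le 2^{-k}.$$

*Hence $\lambda(D_k)\le 2^{-k/2}$.*

No bound on the coefficients or the error variances is assumed.

### 2.2 ARBITRARY GRAPHS

One might expect dense graphs to be much worse. They offer many competing routes at each vertex, and cancellation must be avoided for exponentially many conditioning sets at once. In fact they affect only the constant in the exponent.

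**Theorem 2** *There is an absolute constant $c\in(0,1)$ with the following property. Let $G$ be any DAG with $p$ vertices, let the error variances be 1, and let the coefficients be independent and uniform on $[-1,1]$. With probability at least $1-2^{-p}$, the margin is at least $c^{\,p}$.*

Padding $D_k$ with at most two isolated vertices, we obtain for $p\ge4$

$$c^{\,p}\;\le\;\lambda_p\;\le\;2^{-(p-3)/6}.$$

The proof of Theorem 2 writes a conditional covariance as a ratio of two determinants. In a dense graph the denominator can be as large as $p^{\Omega(p)}$, so the two have to be compared with each other. We bound their moments by counts of matchings. The main step shows that deleting a suitable path from a bipartite graph reduces its number of matchings by at most a factor $2^{O(p)}$.

### 2.3 RANDOM GRAPHS

The graph $D_k$ has many short cycles, and sparse random graphs have very few. Nevertheless the same obstruction appears as soon as there is a giant component. Let $G(p,q)$ be the random DAG on $\{1,\dots,p\}$ that contains each edge $u\to v$ with $u<v$ independently with probability $q=q(p)$.

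**Theorem 3** *Let $G=G(p,q)$. Each of the following holds with probability tending to 1 as $p\to\infty$.*

*(i) If $pq\to\kappa\in(1,\infty)$, then $c^{\,p}\le\lambda(G)\le e^{-c_\kappa p}$, where $c_\kappa>0$ depends only on $\kappa$.*

*(ii) If $pq\to\infty$ and $q\to0$, then $\lambda(G)\le e^{-c'/q}$ for an absolute constant $c'>0$.*

*(iii) If $pq\to\kappa<1$, then $\lambda(G)\ge p^{-C_\kappa}$, where $C_\kappa$ depends only on $\kappa$.*

The upper bounds hold for all parameters simultaneously, including parameters chosen after seeing the graph.

This is the random graph model used in the simulations of Kalisch and Bühlmann [2007]. In case (i), a margin of order $n^{-d}$ forces $p=O(\log n)$. Thus, for almost every such graph, no distribution meets their stated hypothesis in the high-dimensional regime. Theorems 2 and 3 also show that on these graphs random coefficients give the best possible margin, up to the constant in the exponent.

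## 3 DISCUSSION

### 3.1 WITH HIDDEN CONFOUNDERS

A very weak dependence does no harm if an algorithm can avoid relying on it. With hidden confounders there are graphs on which no algorithm can.

Replace each edge of $D_k$ by a hidden common cause of its endpoints. That is, each of the $3k+1$ variables is a linear combination of its independent standard Gaussian hidden causes, plus an independent Gaussian error of positive variance. Put

$$S_A=A\cup\{X_1,\dots,X_{k-1}\},\qquad S_B=B\cup\{X_1,\dots,X_{k-1}\},$$

and add two outcomes $Y_A,Y_B$, keeping the observed distribution nondegenerate Gaussian. Consider two hypotheses about $Y_A$, and the corresponding two about $Y_B$.

- **Causation:** $Y_A$ is a linear function of $(S_A,X_k)$ plus an error independent of $(X_0,S_A,X_k)$. Equivalently, $\rho_{X_0Y_A\cdot S_A\cup\{X_k\}}=0$.
- **Confounding:** $Y_A$ is a linear function of $S_A$ plus an error independent of $(X_0,S_A)$. Equivalently, $\rho_{X_0Y_A\cdot S_A}=0$.

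In both cases the error may be correlated with the remaining variables, as in Gaussian ancestral graph models [Richardson, Spirtes 2002]. The two ancestral graphs have the same adjacencies, and differ only in having $X_k\to Y_A$ or $X_k\leftrightarrow Y_A$. They entail different independences, so under faithfulness the orientation is identifiable.

**Theorem 4** *Let $P$ be any such distribution that satisfies Causation for both outcomes, and let*

$$J=\max_{Y\in\{Y_A,Y_B\}}\frac{\operatorname{var}(Y)}{\operatorname{var}(Y\mid\text{all other observed variables})}.$$

*For at least one outcome, there is a distribution $P'$ that satisfies Confounding for that outcome, agrees with $P$ on the other variables, and has $KL(P,P')\le J\,2^{-k-1}$. Consequently, a procedure that asserts Causation for that outcome with probability at least $3/4$ under $P$, and at most $1/4$ under $P'$, needs $n\ge2^k/J$ samples.*

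Robins et al. [2003] showed that *some* faithful distributions are arbitrarily hard to tell from distributions with different causal effects. Evans [2020] showed that orientations of the present kind, which rest on discriminating paths, are hard to learn when the coefficients are small. In Theorem 4 the graph itself forces the difficulty. It is present at *every* parameter value with moderate $J$, so assuming strong edges does not remove it.

### 3.2 THE SCOPE OF THE BOUNDS

Theorems 1–3 concern only the covariance matrix. As statements about partial correlations, they hold for all linear models with uncorrelated errors of finite positive variance. Theorem 2 also applies when some of the $p$ vertices are hidden, since that only removes triples from the minimum.

Uhler et al. [2013] point out that the PC algorithm needs only a *restricted* margin. This is taken over pairs that are adjacent or have a common neighbor, and over conditioning sets no larger than the maximum degree. The largest restricted margin attainable on every DAG is again $2^{-\Theta(p)}$. Indeed, if we add to $D_k$ a common child of $X_0,\dots,X_k$, both triples in Theorem 1 belong to the restricted family. Theorem 3, however, does not bound the restricted margin, and it does not assert that PC fails on sparse random graphs. It shows that on those graphs the unrestricted assumption has to be weakened for a high-dimensional guarantee to have any instances.

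We have not determined the base of the exponential in $\lambda_p$, nor the answer for discrete variables with a bounded number of values.

### References

Ajtai, M., Komlós, J., Szemerédi, E. (1981). The longest path in a random graph. *Combinatorica* 1.

Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Draganić, N., Glock, S., Krivelevich, M. (2022). Short proofs for long induced paths. *Combin. Probab. Comput.* 31.

Erdős, P., Rényi, A. (1960). On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

Evans, R. (2020). Model selection and local geometry. *Ann. Statist.* 48.

Godsil, C., Gutman, I. (1981). On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory*.

Jerrum, M., Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* 18.

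Kalisch, M., Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR* 8.

Lin, S., Uhler, C., Sturmfels, B., Bühlmann, P. (2014). Hypersurfaces and their singularities in partial correlation testing. *Found. Comput. Math.* 14.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Richardson, T., Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* 30.

Robins, J., Scheines, R., Spirtes, P., Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90.

Spirtes, P., Glymour, C., Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

Uhler, C., Raskutti, G., Bühlmann, P., Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.

Zhang, J., Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. *UAI*.

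### Appendix

For a Gaussian model, define the matrix $L$ by $L_{vv}=\omega_v^{-1/2}$, $L_{vu}=-b_{vu}\omega_v^{-1/2}$ for $u\to v$, and zero elsewhere. Row $v$ is supported on $v$ and its parents, and the inverse covariance matrix is $L^TL$. Let $C=V\setminus S$, and let $L_C$ consist of the columns of $L$ in $C$. The conditional covariance matrix of $X_C$ given $X_S$ is then $(L_C^TL_C)^{-1}$.

**Proof of Theorem 1.**

**Lemma 1** Let $M$ have linearly independent columns indexed by $0,\dots,\ell$, and suppose that each row vanishes outside two consecutive columns. For $t<\ell$, let $a_t$ be the sum of $M_{rt}^2$ over the rows with $M_{r,t+1}\ne0$. Let $s_t$ be the sum of $M_{rt}^2$ over the rows that vanish outside column $t$. Then $\Gamma=(M^TM)^{-1}$ satisfies, with $0/0=0$,

$$\frac{\Gamma_{0\ell}^2}{\Gamma_{00}\Gamma_{\ell\ell}}\le\prod_{t<\ell}\frac{a_t}{a_t+s_t}.$$

**Proof** Let $\xi\sim N(0,\Gamma)$. Since $M^TM$ is tridiagonal, $\xi$ is a Markov chain, and the correlation of its ends is the product of the correlations of consecutive coordinates.

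The inverse covariance form of $(\xi_t,\xi_{t+1})$ is obtained by minimizing $\|Mx\|^2$ over the other coordinates. Let $R$ be the set of rows that are nonzero in both columns $t$ and $t+1$. Every other row involves only columns $\le t$ or only columns $\ge t+1$. So the form is

$$\sum_{r\in R}(M_{rt}x_t+M_{r,t+1}x_{t+1})^2+\alpha x_t^2+\beta x_{t+1}^2,\qquad \alpha\ge s_t,\ \beta\ge0 .$$

By the Cauchy–Schwarz inequality,

$$\operatorname{corr}(\xi_t,\xi_{t+1})^2=\frac{\big(\sum_R M_{rt}M_{r,t+1}\big)^2}{(a_t+\alpha)\big(\sum_RM_{r,t+1}^2+\beta\big)}\le\frac{a_t}{a_t+s_t}.$$

**Q.E.D**

**Proof of Theorem 1** Put $\alpha_t=L_{A_t,X_{t-1}}^2$ and $\beta_t=L_{B_t,X_{t-1}}^2$. Take $S=B$ and order $C$ as $X_0,A_1,X_1,\dots,A_k,X_k$. Then $L_C$ satisfies the hypothesis of Lemma 1. Only row $A_t$ involves both $X_{t-1}$ and $A_t$, and row $B_t$ involves only $X_{t-1}$. This gives the first inequality below, and the second is symmetric:

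$$\rho_{X_0X_k\cdot B}^2\le\prod_{t=1}^k\frac{\alpha_t}{\alpha_t+\beta_t},\qquad\rho_{X_0X_k\cdot A}^2\le\prod_{t=1}^k\frac{\beta_t}{\alpha_t+\beta_t}.$$

The product of the right sides is at most $4^{-k}$. **Q.E.D**

**Proof of Theorem 2.**

The connection between random determinants and matchings goes back to Godsil and Gutman [1981]. Comparing numbers of matchings by encoding alternating paths is a technique of Jerrum and Sinclair [1989].

Let $H$ be a bipartite graph whose two sides are called *columns* and *rows*, with two distinguished columns $i\ne j$. A *matching* will always mean one that covers every column. Let $Z(H)$ be the number of matchings, which is 1 if there are no columns. For a path $\gamma$, let $H-\gamma$ be the result of deleting its vertices. Call $H$ *linked* if $Z(H-\gamma)\ge1$ for some path $\gamma$ from $i$ to $j$.

We use the following observation twice.

$(*)$ *If $M$ is supported on the edges of $H$, $M^TM$ is invertible and $((M^TM)^{-1})_{ij}\ne0$, then $H$ is linked.*

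To see this, let $C$ be the set of columns. By the Cauchy–Binet formula the relevant cofactor is, up to sign,

$$\Phi=\sum_{|R|=|C|-1}\det M_{R,\,C\setminus i}\;\det M_{R,\,C\setminus j}.\tag{1}$$

If $\Phi\neq 0$, there are matchings $\sigma$ of $H-i$ and $\sigma'$ of $H-j$ that use the same rows. In their symmetric difference, $i$ and $j$ have degree 1 and all other vertices have degree 0 or 2. So one component is a path $\gamma$ from $i$ to $j$, and $\sigma$ restricts to a matching of $H-\gamma$.

**Lemma 2** If $H$ is linked and has at most $p$ vertices on each side, then

$$Z(H)\le(2\cdot3^8)^p\,\max_\gamma Z(H-\gamma),$$

where the maximum is over paths from $i$ to $j$.

**Proof** Fix a matching $\pi$, and call the rows it does not use *free*. Form a directed graph on the columns and the free rows as follows. For distinct columns, put $u\to v$ if $u$ is adjacent to $\pi(v)$. For a free row $r$, put $u\to r$ if $u$ is adjacent to $r$. Within this proof, ancestors and descendants refer to this directed graph and include the node itself. The *terminals* are $i$, $j$ and the free rows.

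*Step 1: there is a sequence of terminals from $i$ to $j$ in which consecutive members have a common ancestor.*

Let $O$ be the set of columns with no terminal descendant. Every row adjacent to $O$ lies in $\pi(O)$.

Take a path $\gamma$ from $i$ to $j$ and a matching of $H-\gamma$. Adding alternate edges of $\gamma$ gives matchings $\sigma$ of $H-i$ and $\sigma'$ of $H-j$ with $\gamma\subseteq\sigma\cup\sigma'$. Since $i,j\notin O$, both must match $O$ onto $\pi(O)$. Thus no edge of $\gamma$ has exactly one end in $O\cup\pi(O)$, and so $\gamma$ avoids this set.

Identify each row $\pi(v)$ with $v$. Then $\gamma$ becomes a walk in the directed graph, ignoring directions, all of whose nodes have a terminal descendant. Choose one for each node, choosing $i$ for $i$ and $j$ for $j$. For each arc of the walk, its tail is a common ancestor of the terminals chosen for its two ends. This proves the claim.

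Now take a shortest such sequence $i=t_0,\dots,t_m=j$. Its members are distinct, its interior members are free rows, and nonconsecutive members have no common ancestor. For $a=1,\dots,m$, choose a common ancestor $z_a$ of $t_{a-1}$ and $t_a$. It is a column, since free rows have no outgoing arcs. Choose shortest directed paths from $z_a$ to $t_{a-1}$ and to $t_a$, called the *left* and *right* paths. Let $U$ be the set of columns on these $2m$ paths, and put

$$W=U\cup\pi(U)\cup\{\text{free rows}\}.$$

*Step 2: the induced graph $H[W]$ is linked.*

For $u,v\in U$, let $T_{vu}$ be 1 if $u\to v$ and 0 otherwise. Let $F$ be the 0–1 adjacency matrix between the free rows and $U$. Let $M$ have the block $I-xT$ in the rows $\pi(U)$ and the block $\sqrt y\,F$ in the free rows. It is supported on $H[W]$.

For small $x>0$, the matrix $\Gamma=(I-xT)^{-1}(I-xT)^{-T}$ is entrywise nonnegative. Its $(u,v)$ entry is positive if $u$ and $v$ have a common ancestor through paths in $U$. For small $y>0$,

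$$(M^TM)^{-1}=\sum_{l\ge0}(-y)^l\,\Gamma(F^TF\Gamma)^l .$$

The $(i,j)$ entry of $\Gamma(F^TF\Gamma)^{m-1}$ is a sum of nonnegative terms, and the chosen paths supply a positive one. So the $(i,j)$ entry of the series is not identically zero in $y$. By $(*)$, $H[W]$ is linked, say by the path $\gamma'$.

A fixed matching of $H[W]-\gamma'$ extends every matching of $H-W$ to one of $H-\gamma'$. Therefore

$$Z(H-W)\le\max_\gamma Z(H-\gamma).\tag{2}$$

*Step 3: as $\pi$ varies, the pair $(W,\pi|_U)$ takes at most $2^p3^{8p}$ values.*

Divide the $2m$ paths into four families, according to left or right and the parity of $a$. Two paths in one family end at nonconsecutive terminals. Hence they are disjoint and no arc joins them, since otherwise those terminals would have a common ancestor.

For a path whose columns are $u_0,\dots,u_l$ in order, call the vertices $u_0,\dots,u_l,\pi(u_0),\dots,\pi(u_l)$ its *block*. Mark the two vertices $\pi(u_0)$ and $u_l$. For each family, record whether each vertex of $H$ is outside its blocks, inside and unmarked, or marked. There are at most $3^{2p}$ such records.

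The record determines $\pi$ on the family. First, the blocks are the connected components of the subgraph induced by their union. Within a block, $u_a$ is adjacent to $\pi(u_a)$ and, if $a<l$, to $\pi(u_{a+1})$. It is not adjacent to $\pi(u_b)$ for $b>a+1$, because the path is shortest. The unmarked part of the block is therefore triangular, and has the unique perfect matching

$$\mu(u_a)=\pi(u_{a+1}),\qquad 0\le a<l .$$

For distinct $a,b<l$, adjacency of $u_a$ to $\mu(u_b)$ implies $b<a$, and it holds when $b=a-1$. These adjacencies determine the order $u_0,\dots,u_{l-1}$. Together with $\mu$ and the marks, the order determines $\pi$ on the block.

The four records and the set of free rows thus determine $(W,\pi|_U)$, which proves the claim.

Finally, $\pi$ is determined by $(W,\pi|_U)$ and a matching of $H-W$. The lemma follows from Step 3 and (2). **Q.E.D**

**Proof of Theorem 2** Fix $i,j$ that are d-connected given $S$, and put $C=V\setminus S$. Let $H$ have columns $C$ and rows $V$, with column $u$ adjacent to row $v$ if $u=v$ or $u\to v$ in $G$. Applying $(*)$ to $L_C$ for a faithful model shows that $H$ is linked.

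Now take the random model. Let $\Sigma$ be its covariance matrix, let $\Delta=\det(L_C^TL_C)$, and let $\Phi$ be given by (1) with $M=L_C$. Conditional variances are at most $\operatorname{tr}\Sigma$, so

$$|\rho_{ij\cdot S}|\ge\frac{|\Phi|}{\Delta\operatorname{tr}\Sigma}.\tag{3}$$

*Moments.* For a set of edges of $H$, let $w(\cdot)$ be the product of the corresponding entries of $L$. The edges joining column $v$ to row $v$ have entry 1 and are pairwise disjoint. All other entries are independent and symmetric, with variance $1/3$. A nonempty edge set with all degrees even must contain one of these random edges. Also, a product of entries has mean zero if some random entry occurs an odd number of times.

By Cauchy–Binet, $\Delta$ is a signed sum of terms $w(\pi)w(\pi')$ over pairs of matchings that use the same rows. The symmetric difference $\pi\triangle\pi'$ has even degrees, so only the terms with $\pi=\pi'$ have nonzero mean. Hence

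$$\mathbb E\Delta\le Z(H).\tag{4}$$

Similarly, $\Phi$ is a signed sum of terms $w(\sigma)w(\sigma')$ over the pairs described after (1). Fix a path $\gamma$ from $i$ to $j$. The set $\sigma\triangle\sigma'\triangle\gamma$ has even degrees. So $w(\sigma)w(\sigma')w(\gamma)$ has mean zero unless $\sigma\triangle\sigma'=\gamma$. In that case it is a product of at most $2p$ squares of distinct entries, and has mean at least $9^{-p}$.

The pairs with $\sigma\triangle\sigma'=\gamma$ correspond bijectively, through $\sigma\cap\sigma'$, to the matchings of $H-\gamma$. They all carry the same sign in (1). Indeed, that sign is the sign of the bijection $\sigma'^{-1}\circ\sigma$ between the ordered sets $C\setminus i$ and $C\setminus j$, which shifts columns along $\gamma$ and fixes the rest. Thus $|\mathbb E[\Phi\,w(\gamma)]|\ge9^{-p}Z(H-\gamma)$. Since $|w(\gamma)|\le1$, Lemma 2 gives

$$(\mathbb E\Phi^2)^{1/2}\ge(2\cdot3^{10})^{-p}Z(H)>0.\tag{5}$$

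Each entry of $L^{-1}$ is a sum over directed paths in $G$, whose monomials are orthogonal. A directed path is determined by its vertex set. Therefore

$$\mathbb E\operatorname{tr}\Sigma\le2^p.\tag{6}$$

*Small values of $\Phi$.* We use the following case of the inequality of Carbery and Wright [2001]. There is an absolute constant $C_0$ such that, under the uniform distribution on a cube of any dimension, every nonzero polynomial $Q$ of degree at most 4 satisfies

$$\Pr\big(|Q|\le t\,\mathbb E|Q|\big)\le C_0t^{1/4}\qquad(t>0).$$

Integrating gives $\mathbb E\big[(|Q|/\mathbb E|Q|)^{-1/8}\big]\le C_1$, where $C_1=1+C_0$.

We apply this one row at a time. Let $Q_r$ be the conditional expectation of $\Phi^2$ given the first $r$ rows of $L$. By (1), $\Phi$ has degree at most 2 in each row. So, given the earlier rows, $Q_r$ is a nonnegative polynomial of degree at most 4 in row $r$, with mean $Q_{r-1}$. Inductively, each $Q_r$ is positive almost surely, and

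$$\mathbb E\big[(\Phi^2/\mathbb E\Phi^2)^{-1/8}\big]=\mathbb E\prod_{r=1}^p(Q_r/Q_{r-1})^{-1/8}\le C_1^{\,p}.$$

By Markov's inequality and (4), each of the events

$$|\Phi|<(16C_1)^{-4p}(\mathbb E\Phi^2)^{1/2},\qquad \Delta>16^pZ(H)$$

has probability at most $16^{-p}$. There are at most $\binom p2 2^{p-2}\le4^{p-1}$ triples to consider. By (6), $\operatorname{tr}\Sigma>8^p$ has probability at most $4^{-p}$. The union of all these events has probability at most $\tfrac32\,4^{-p}\le2^{-p}$.

Outside this union, (3) and (5) give $|\rho_{ij\cdot S}|\ge c^{\,p}$ for every d-connected triple, with $1/c=(16C_1)^4\cdot2\cdot3^{10}\cdot16\cdot8$. **Q.E.D**

**Proof of Theorem 3.**

Call a path in the skeleton of $G$ *clean* if it has no chords and no vertex outside it has two neighbors on it. Read the path in a fixed direction. Given a Gaussian model, call a vertex $u$ on the path a *weak turn* if the next vertex $a$ is a child of $u$, and $u$ has another child $a'$ off the path with $|L_{a'u}|\ge|L_{au}|$.

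**Lemma 3** If a clean path has $k\geq1$ weak turns, the margin is at most $2^{-k/2}$.

**Proof** Let $C$ be the vertices of the path other than its colliders, in path order, and put $S=V\setminus C$. The path d-connects its ends given $S$. Consider the rows of $L_C$.

- The row of a vertex off the path involves at most one column.
- The row of a collider involves only its two neighbors on the path, which are consecutive in $C$.
- The row of any other vertex involves only itself and at most one parent, which is next to it in $C$.

So Lemma 1 applies. At a weak turn $u$, only row $a$ involves both $u$ and the next member of $C$, and row $a'$ involves only $u$. The corresponding factor in Lemma 1 is at most $1/2$. **Q.E.D**

**Proof of Theorem 3** (i) The lower bound is Theorem 2. For the upper bound we use a depth-first exploration, as in work on long paths and long induced paths in random graphs [Ajtai et al. 1981, Draganić et al. 2022]. Here the exploration must succeed for every possible sequence of turns, because the parameters may depend on the graph.

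Up to isomorphism, $G$ can be generated by drawing an undirected random graph, giving its vertices independent uniform labels in $[0,1]$, and directing each edge toward the larger label. We reveal edges and labels as needed. Positive integers $N,h,R$ and a number $\varepsilon>0$, depending only on $\kappa$, are chosen below. Put

$$m=\Big\lfloor\frac{\varepsilon p}{N(R+1)}\Big\rfloor,$$

and fix a string $s\in\{0,1\}^m$.

*The exploration.* Initially all vertices are untouched and a stack is empty. To *process* a touched vertex $v$, first query, one at a time, the unqueried pairs joining it to touched vertices. If an edge is found, call it a *collision*, stop, and delete its other end from the stack if it is there. Otherwise query the pairs joining $v$ to untouched vertices. Each neighbor found becomes touched. It is a *successor* of $v$, and $v$ is its *predecessor*.

A *trial* proceeds as follows.

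1. Pop the top vertex $u$ of the stack. If the stack is empty, touch a new vertex $u$ instead.
2. Process $u$, and require that it have exactly two successors.
3. Reveal the labels of these three vertices, and require that both successors be children of $u$.
4. Regard each of the two as generation 0 of a tree of successors. Process generations $0,\dots,h-1$ of both trees, and require that each tree have at least $N$ vertices in generation $h$.

The trial fails and stops at the first collision or unmet requirement, or as soon as it involves more than $R$ vertices. At the $t$-th successful trial, the bit $s_t$ selects one of the two children of $u$, by order of vertex number. Then $N$ vertices from generation $h$ of its tree are pushed on the stack. We stop after $m$ successes or $Nm/4$ trials. At most $\varepsilon p$ vertices are ever touched.

*The probability of success.* Let $\theta>0$ be the survival probability of a branching process with Poisson($\kappa$) offspring, and define $\eta$ by

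$$3\eta=\frac{e^{-\kappa}\kappa^2}{2}\cdot\frac13\cdot\theta^2 .$$

Choose $N\ge64/\eta$ divisible by 4. On survival, the generation sizes of the process tend to infinity. We can therefore choose $h$, and then $R$, so that an ideal trial, with Poisson offspring and no collisions, succeeds with probability at least $2\eta$.

In an actual trial, none of the three labels has been revealed before. Given the past, processing a vertex causes a collision with probability at most $\kappa\varepsilon+o(1)$. Its number of untouched neighbors is binomial, and within total variation distance $\kappa\varepsilon+o(1)$ of Poisson($\kappa$). Take $\varepsilon=\eta/(4\kappa R)$. For large $p$, every trial then succeeds with conditional probability at least $\eta$.

A $\mathrm{Bin}(Nm/4,\eta)$ variable has mean at least $16m$. By the Chernoff bound, the exploration ends with fewer than $m$ successes with probability at most $e^{-2m}$. Hence, with probability at least $1-2^me^{-2m}\to1$, it reaches $m$ successes for all strings $s$ simultaneously. Fix a labeled graph with this property.

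*The path.* Take any Gaussian model on this graph. Until the selection at its $t$-th success, the exploration depends only on $s_1,\dots,s_{t-1}$. So we can define $s$ recursively so that it always selects a child $a$ with the smaller value of $|L_{au}|$.

Each trial removes at most two vertices from the stack, one by popping and one by collision. The final stack thus holds at least $Nm-Nm/2$ vertices, which come from at least $m/2$ successful trials. Let $\tau$ be any one of these trials. Every later trial began at a vertex pushed by $\tau$ or by a trial after $\tau$. By induction, every vertex pushed from $\tau$ onward leads back, through predecessors, to the child selected at $\tau$.

Take a vertex pushed at the last success and follow predecessors as far as possible. Drop the pushed vertex itself, and read the resulting path $\gamma$ in order of discovery. It passes through the starting vertex and then the selected child of at least $m/2$ trials. So it has at least $m/2$ weak turns.

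It remains to check that $\gamma$ is clean. All its vertices were completely processed in successful trials, so all pairs containing them were queried. No endpoint of a collision is ever processed afterward, since the current trial is abandoned and the other endpoint is removed from the stack. Hence the neighbors of a vertex of $\gamma$ are exactly its successors and its predecessor, if any. That predecessor lies on $\gamma$, and every vertex has at most one predecessor. So $\gamma$ has no chords, and no outside vertex has two neighbors on it.

By Lemma 3, the margin is at most $2^{-m/4}$. The model was arbitrary and $m$ is linear in $p$, which proves (i).

(ii) The first $p'=\lfloor2/q\rfloor$ vertices induce a copy $G'$ of $G(p',q)$, with $p'\to\infty$ and $p'q\to2$. This set contains all its own ancestors, so every Gaussian model on $G$ has as its marginal a Gaussian model on $G'$. Also, d-connection in $G'$ implies d-connection in $G$. Thus $\lambda(G)\le\lambda(G')$, and (i) applies to $G'$.

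(iii) With probability tending to 1, all components have $O(\log p)$ vertices [Erdős, Rényi 1960]. Different components are independent, so the margin of a model is the minimum of its margins on the components. Apply Theorem 2 to each component separately. **Q.E.D**

**Proof of Theorem 4.**

The covariance matrix of $(X_0,A_1,X_1,\dots,A_k,X_k)$ is $M^TM$, where $M$ has one row of coefficients for each hidden cause and each standardized error. Every row vanishes outside two consecutive columns. With $\Gamma=(M^TM)^{-1}$, the left side of Lemma 1 is exactly $\rho_{X_0X_k\cdot S_A}^2$.

Let $\alpha_t$ and $\beta_t$ be the squared coefficients, in the equation for $X_{t-1}$, of the causes it shares with $A_t$ and $B_t$. The row of the latter cause involves only the column $X_{t-1}$. Lemma 1 and the symmetric argument give

$$\rho_{X_0X_k\cdot S_A}^2\;\rho_{X_0X_k\cdot S_B}^2\le\prod_{t=1}^k\frac{\alpha_t\beta_t}{(\alpha_t+\beta_t)^2}\le4^{-k}.$$

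Without loss of generality, $\rho_{X_0X_k\cdot S_A}^2\le2^{-k}$. Under Causation,

$$\rho_{X_0Y_A\cdot S_A}=\rho_{X_0X_k\cdot S_A}\,\rho_{X_kY_A\cdot S_A}.$$

Let $\zeta$ be the residual of $X_0$ regressed on $S_A$, scaled to variance 1, and put $\delta=\operatorname{cov}(Y_A,\zeta)$. Then

$$\delta^2=\operatorname{var}(Y_A\mid S_A)\,\rho_{X_0Y_A\cdot S_A}^2\le2^{-k}\operatorname{var}(Y_A).$$

Define $P'$ by replacing $Y_A$ with $Y_A-\delta\zeta$. The new outcome is uncorrelated with $\zeta$, so Confounding holds for it. The other variables are unchanged. Given them, the replacement only shifts the mean of a Gaussian by $\delta\zeta$, so

$$KL(P,P')=\frac{\delta^2}{2\operatorname{var}(Y_A\mid\text{all other observed variables})}\le J\,2^{-k-1}.$$

A procedure as in the theorem requires total variation distance at least $1/2$ between the two laws of the sample. By Pinsker's inequality that distance is at most $\sqrt{nJ2^{-k}/4}$. Hence $n\ge2^k/J$. **Q.E.D**
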